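# The Exact Cost of Unknown Customer Types in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform serves $B$ batches of $M$ customers under hard server capacities, and each customer brings $N$ tasks. Customers belong to finitely many latent types, but the reward matrix, the type proportions and the number of types are unknown. Under a nondegeneracy condition, we determine up to $o(\log N)$ the optimal regret per customer among uniformly good policies. It is the value of a linear program in which every misleading reward vector $v$ must be rejected with evidence $\log^+(N\max\{Q(v),1/K\})$, where $Q$ is the population and $K=BM$. A platform that knows $Q$ faces the same program without the term $1/K$. As $K$ grows from $N^{o(1)}$ to $N$, the optimal constant therefore falls from a Lai–Robbins constant with shadow prices to the known-population constant of Johari, Kamble and Kanoria. If the number of types is known exactly, polylogarithmically many customers suffice to reach the latter. Allowing one extra type removes this advantage. For generic populations and large $K$, bounded regret per customer is achievable.

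**Keywords:** resource allocation, latent types, matching while learning, instance-dependent regret

## 1 Introduction

A platform that routes tasks to servers of limited capacity has two things to learn. It must identify each customer from that customer's own service outcomes. It must also learn the population: which types exist, how common they are, and what they earn on each server. Only the second kind of knowledge carries over to new customers.

Wang and You model this problem with batches of $M$ customers and $N$ tasks per customer. Given the prior, they prove Bayesian regret of order $\sqrt N$ per customer within one batch, and they propose learning the prior by clustering earlier batches. They leave open both problem-dependent guarantees for heterogeneous customers and a regret theorem across batches.

Behind both questions is the work of Johari et al. (2021), who obtain logarithmic regret with a sharp constant when the population is known. Can a platform that starts with no knowledge reach that constant, and after how many customers?

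The answer follows one rule. *For a platform that serves $K$ customers, not knowing the population costs as much as believing that every possible reward vector has probability at least $1/K$.* A misidentified customer loses order $N$, so a misleading type of frequency $q$ must be excluded with error probability about $1/(Nq)$. A sample of $K$ customers cannot show that any frequency is below $1/K$.

### 1.1 Main contributions

First, we prove the rule by matching lower and upper bounds (Theorems 2 and 3). The batch size, the number of batches and the type proportions may all vary with $N$, and capacities hold on every sample path. For a generic fixed population the optimal regret is
$$C_0\log^+(N/K)+o(\log N),$$
with $C_0$ explicit.

Second, we identify the value of knowing the number of types. With the exact number, $\log^4N$ customers suffice to match a platform that knows the population (Theorem 4). A bound that is too large by one is worth nothing to first order.

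Third, we give two complementary guarantees. Customer-level UCB with cumulative tracking has $O(\log N)$ regret on every instance, including degenerate ones, uniformly in $M$ (Theorem 1). For generic populations and large $K$, a variant of our policy has $O(1)$ regret per customer (Theorem 5).

### 1.2 Related work

**Matching while learning.** Johari et al. (2021) study a continuum market with known types and proportions. We borrow their use of shadow prices to measure the cost of exploration, their imbalance condition, and their division of learning into guessing and confirmation. Hsu et al. (2022) allow unknown payoffs in a queueing model. They obtain a learning term of order $\sqrt{\log N/N}$ per task and ask whether a logarithmic term is possible. We answer the corresponding question in the batch model, which has no queueing.

**Sharp bandit asymptotics.** Our lower bound builds on the change-of-measure method of Lai and Robbins (1985) and Graves and Lai (1997). Solving an estimated exploration program and then checking the outcome follows Lattimore and Szepesvári (2017) and Combes et al. (2017). Those results concern a fixed model class and demand evidence $\log N$ against every alternative. Here the number of customers grows, and the required evidence depends on the alternative and on $K$.

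**Latent bandits.** Without capacities, Maillard and Mannor (2014) give instance-dependent bounds, mainly under partial knowledge of the clusters. Azar et al. (2013) transfer an estimated finite set of models across tasks. Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) obtain square-root worst-case rates, and Pal et al. also give gap-dependent bounds. Kwon et al. (2022) study sample complexity for short episodes. To our knowledge, the optimal logarithmic constant with unknown types and a growing number of customers was not known even without capacities.

### 1.3 Organization

Section 2 gives the model. Section 3 analyzes UCB and defines uniformly good policies. Section 4 states the main results, and Section 5 concludes. The proofs are in the appendix.

## 2 Model and Regret Benchmark

There are $J\ge2$ servers with fixed capacity shares $\mu_j>0$, where $\sum_j\mu_j>1$. In each batch, server $j$ can process $c_j=\mu_jNM\in\mathbb N$ tasks. A batch has $M$ new customers and $N$ rounds. In every round, each customer brings one task, which must be assigned at once to a server with remaining capacity.

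Customer $m$ has a hidden vector $r(m)$. Its tasks on server $j$ yield independent Bernoulli rewards of mean $r_j(m)$, which the platform observes. The $K=BM$ vectors are drawn independently from a *population* $Q$ supported on a finite set $\mathcal T\subset(0,1)^J$ of $I$ types. A policy may randomize and may use all past observations.

We let $N\to\infty$ with $J$, $\mu$ and $\mathcal T$ fixed, while $M$, $B$ and $Q$ may depend on $N$. Write $L=\log N$, $\log^+=\max\{\log,0\}$ and $\mu(S)=\sum_{j\in S}\mu_j$. The norm $\|\cdot\|$ is the maximum norm, and $\mathrm{kl}$ is the Bernoulli divergence. Unless $Q$ is declared fixed, implicit constants depend only on $J$, $\mu$, $\mathcal T$ and the margin $\eta$ below.

### 2.1 Full-information benchmark and prices

The benchmark for a batch is the customer-level LP of Wang and You:
$$\psi=\max\Big\{\frac NM\sum_{m,j}y_{mj}r_j(m):\ y\ge0,\ \sum_jy_{mj}=1,\ \sum_my_{mj}\le\mu_jM\Big\}.\tag{1}$$
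Let $N_j(m)$ count the tasks of customer $m$ sent to $j$, and let
$$\mathcal R=M\psi-\sum_{m,j}r_j(m)N_j(m)\ge0.$$
The regret per customer, $\mathrm{Regret}(Q)$, is the average of $\mathbb E[\mathcal R]/M$ over the $B$ batches.

For prices $p\ge0$, define
$$u(r,p)=\max_j(r_j-p_j),\qquad \Delta_j(r,p)=u(r,p)+p_j-r_j.$$
The servers in $F(r,p)=\{j:\Delta_j(r,p)=0\}$ are called *free* for $r$. By duality, $\psi=N\min_{p\ge0}D(p)$, where
$$D(p)=\sum_j\mu_jp_j+\frac1M\sum_mu(r(m),p).$$
The *batch price* $p$ is the lexicographically smallest minimizer. It satisfies
$$\mathcal R=\sum_{m,j}\Delta_j(r(m),p)N_j(m)+\sum_jp_j\Big(c_j-\sum_mN_j(m)\Big).\tag{2}$$

A batch with empirical type distribution $\widehat Q$ is *$\eta$-imbalanced* if $|\widehat Q(A)-\mu(S)|\ge\eta$ for all $A\subseteq\mathcal T$ and all nonempty $S\subseteq[J]$.

**Assumption 1 (Imbalance).** For some fixed $\eta\in(0,1]$ and all large $N$, a batch is $\eta$-imbalanced with probability at least $1-1/L$.

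The assumption holds in each of the following cases.

- $Q$ is fixed, $Q(A)\ne\mu(S)$ for all such $A$ and $S$, and $M/\log\log N\to\infty$. This is the condition of Johari et al., and the probability bound follows from Hoeffding's inequality.
- $M$ is fixed and $M\mu(S)$ is not an integer for any nonempty $S$.
- Every $\mu_j>1$, so that capacities never bind.

## 3 A Logarithmic Baseline

Let $g$ be the smallest positive sum of at most $J$ terms of the form $w_j-w_k$ with $w\in\mathcal T$. Set $g=1$ if there is no such sum.

Consider the following customer-level version of Wang and You's UCB-CT. In round $n$, a pair $(m,j)$ with $s$ observations has an index equal to its empirical mean (zero if $s=0$) plus
$$\beta(s)=\sqrt{2L/\max\{s,1\}}.$$
Let $y^n$ solve (1) with these indices and with shares $\mu_j-1/N$. Customer $m$ is sent to a server that maximizes $\sum_{t\le n}y^t_{mj}$ minus the number of its earlier assignments to $j$.

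**Theorem 1.** *Suppose $N\ge3$ and the shares $\mu_j-1/N$ are positive with sum above one. Then UCB-CT respects all capacities, and for all $M$, $B$ and $Q$ on $\mathcal T$,*
$$\mathrm{Regret}(Q)\le\frac{16J^3\log N}{g}+2J^3.$$

This bound does not deteriorate when a type is rare. We ask much less of a competing policy.

**Definition 1.** A policy is *uniformly good on $\mathcal T$* if $\sup_{Q\text{ on }\mathcal T}\mathrm{Regret}(Q)=o(N^a)$ for every $a>0$. It is *uniformly good* if this holds for every finite $\mathcal T\subset(0,1)^J$.

## 4 Optimal Regret with an Unknown Population

### 4.1 The exploration program and the lower bound

A vector is misleading for $r$ if it agrees with $r$ on the free servers but has a better option elsewhere:
$$\mathrm{Alt}(r,p)=\{v\in(0,1)^J:\ v_j=r_j\text{ for }j\in F(r,p),\ u(v,p)>u(r,p)\}.$$
For $\kappa\in[0,1]$, put
$$\lambda_\kappa(v)=\log^+\big(N\max\{Q(v),\kappa\}\big).$$
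Writing $F=F(r,p)$ and $\Delta_j=\Delta_j(r,p)$, define
$$G_\kappa(r,p)=\min_{x\ge0}\Big\{\sum_{j\notin F}\Delta_jx_j:\ \sum_{j\notin F}x_j\,\mathrm{kl}(r_j,v_j)\ge\lambda_\kappa(v)\ \text{ for all }v\in\mathrm{Alt}(r,p)\Big\}.\tag{3}$$
Finally, let
$$\Gamma(Q,\kappa)=\mathbb E\,G_\kappa(r(1),p),$$
where $p$ is the price of the batch containing customer 1.

Every misleading vector has $v_j>r_j+\Delta_j$ for some $j\notin F$. Conversely, raising one such coordinate of $r$ above that value produces a misleading vector. Hence (3) is a finite LP with constraints
$$x_j\,\mathrm{kl}(r_j,r_j+\Delta_j)\ge\log^+(N\kappa)\qquad\text{if }0<\Delta_j<1-r_j,\tag{4}$$
$$\sum_{j\notin F}x_j\,\mathrm{kl}(r_j,w_j)\ge\log^+(NQ(w))\qquad\text{for }w\in\mathcal T\cap\mathrm{Alt}(r,p).\tag{5}$$
Constraints (5) separate types that exist. Constraints (4) protect against types that the platform has not seen.

**Theorem 2 (Lower bound).** *Let Assumption 1 hold.*

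*(i) Every policy that is uniformly good on all sets of at most $I+1$ vectors satisfies*
$$\mathrm{Regret}(Q)\ge\Gamma(Q,1/K)-o(\log N).$$

*(ii) Every policy, even one that knows $Q$, satisfies* $\mathrm{Regret}(Q)\ge\Gamma(Q,0)-o(\log N)$.

### 4.2 Census, test and commit

Set
$$\varepsilon=L^{-1/10},\qquad n_0=\lceil\varepsilon L\rceil,\qquad n_1=\lceil2L/\varepsilon^4\rceil.$$
To *audit* a customer is to send $n_1$ new tasks to every server and record the vector of empirical means. Every $\lceil L^2\rceil$-th customer, counted across batches, is a *pilot*.

**Algorithm 1: Census, test and commit (CTC), for one batch.** Steps 2–4 last $Jn_1$ rounds each. In these steps, any task of customer $m$ that is not otherwise specified goes to a server in the set $F_m$ from Step 1.

1. **Guess.** Send $n_0$ tasks of each customer to every server, and let $\hat r(m)$ be the empirical means. Let $\hat p$ minimize $D$ with these guesses. Put $F_m=\{j:\Delta_j(\hat r(m),\hat p)\le\varepsilon\}$.

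2. **Census.** Audit the pilots. Let $H$ be the number of pilots so far, and let $H(v)$ count those whose census audit lies within $\varepsilon^2$ of $v$. Put
$$\hat q(v)=\min\{1,(4H(v)+40L)/H\},$$
with $\hat q\equiv1$ if $H=0$. Call $v\in[0,1]^J$ *plausible* if $N\hat q(v)>1$.

3. **Test.** For each customer $m$, call a plausible $v$ a *threat* if $\max_{j\in F_m}\Delta_j(v,\hat p)>3\varepsilon$. Let $Z_m$ be the set of threats with $|v_j-\hat r_j(m)|\le3\varepsilon^2$ for all $j\in F_m$.

   Set $x_j=n_1$ for $j\in F_m$. If $Z_m$ is empty, set the other $x_j$ to zero. Otherwise choose them among the integers in $[n_0,n_1]$ to minimize $\sum_{j\notin F_m}\Delta_j(\hat r(m),\hat p)x_j$ subject to
$$\sum_{j\notin F_m}x_j\,\mathrm{kl}(\hat r_j(m),v_j)\ge\log(N\hat q(v))+\varepsilon L\qquad\text{for all }v\in Z_m.\tag{6}$$
   If this is infeasible, set them all to $n_1$.

   Send $x_j$ new tasks to each server $j$, with empirical means $a_j$. The customer *passes* if every threat $v$ satisfies
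$$\sum_{j:x_j>0}x_j\,\mathrm{kl}(a_j,v_j)\ge\log(N\hat q(v))+J\log(n_1+1).\tag{7}$$

4. **Correct.** Audit each customer who did not pass. Recompute its set $F_m$ as in Step 1, using the audit and the same $\hat p$.

5. **Commit.** Look for an assignment of all remaining tasks that respects the remaining capacities, keeps each customer in $F_m$, and exhausts every server with $\hat p_j>\varepsilon$. If one exists, execute it. Otherwise audit everyone, and execute an integral assignment of the remaining tasks that is optimal for those audits.

At most $5Jn_1=O(L^{7/5})$ rounds precede the final assignment. For large $N$, no capacity can run out during those rounds. For smaller $N$, use any feasible rule. The policy does not use $\mathcal T$, $I$, $Q$, $\eta$ or $B$.

**Theorem 3 (Upper bound).**

*(i) For every finite $\mathcal T$, CTC satisfies $\sup_{Q\text{ on }\mathcal T}\mathrm{Regret}(Q)=O(\log^{7/5}N)$. In particular, it is uniformly good.*

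*(ii) Under Assumption 1, CTC satisfies*
$$\mathrm{Regret}(Q)\le\Gamma(Q,1/K)+o(\log N).$$

*(iii) Under Assumption 1, CTC run with $\hat q(v)=Q(v)$ satisfies* $\mathrm{Regret}(Q)\le\Gamma(Q,0)+o(\log N)$.

Thus the cost of not knowing the population is $\Gamma(Q,1/K)-\Gamma(Q,0)$, up to $o(\log N)$.

### 4.3 The learning curve across batches

**Corollary 1.** *Fix $Q$ with $Q(A)\ne\mu(S)$ for all $A\subseteq\mathcal T$ and all nonempty $S$. Let $M/\log\log N\to\infty$ and $\log K/\log N\to\alpha\in[0,\infty]$. Let $p^*$ minimize $\sum_j\mu_jp_j+\sum_rQ(r)u(r,p)$ over $p\ge0$.*

*The optimal regret of a uniformly good policy is $(C(\alpha)+o(1))\log N$. Here $C(\alpha)$ is the $Q$-average of the value of (3) at $p^*$, with right-hand side $(1-\alpha)^+$ in (4) and right-hand side $\mathbb 1(Q(w)>0)$ in (5).*

*If no two types have the same mean on any server, then $C(\alpha)=(1-\alpha)^+C_0$, where*
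$$C_0=\sum_rQ(r)\sum_{j:\,0<\Delta_j<1-r_j}\frac{\Delta_j}{\mathrm{kl}(r_j,r_j+\Delta_j)},\qquad\Delta_j=\Delta_j(r,p^*).$$

The function $C$ is convex, nonincreasing and piecewise linear. At $\alpha=0$, constraints (4) imply (5), so $C(0)=C_0$ for every population. Sharing information among customers then gives no first-order gain. For $\alpha\ge1$, constraints (4) vanish and $C(\alpha)$ is the constant of Johari et al.

**Example 1.** Take two equally likely types $r=(0.5,0.3,0.2)$ and $w=(0.5,0.7,0.9)$, with $\mu=(0.8,0.8,0.25)$. Then $p^*=(0,0,0.2)$ and $w\in\mathrm{Alt}(r,p^*)$. With $\gamma=(1-\alpha)^+$, solving the two LPs gives
$$C(\alpha)\approx2.83\,\gamma+0.18\,(1-6.67\gamma)^+.$$
Until $K$ reaches about $N^{0.85}$, the amount of exploration is determined entirely by unseen types.

### 4.4 A known number of types, and bounded regret

Suppose the platform is told that there are at most $I$ types. It can then add one rule to the census. If the first $\min\{H,N\}$ pilot audits include $I$ vectors that are pairwise more than $2\varepsilon^2$ apart, set $\hat q(v)=0$ for every $v$ farther than $\varepsilon^2$ from all of them.

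**Theorem 4.** *With this rule, CTC is uniformly good on every set of at most $I$ vectors. If $Q$ is fixed with exactly $I$ atoms, Assumption 1 holds and $K\ge\log^4N$, then*
$$\mathrm{Regret}(Q)\le\Gamma(Q,0)+o(\log N).$$

By Theorem 2(i), a platform that must allow for $I+1$ types pays the full $\Gamma(Q,1/K)$.

When the types differ on every server, the cost of Step 1 can also be removed. Replace it by *scouting* stages $s=1,\dots,\lceil\log_2n_0\rceil$, where stage $s$ lasts $J2^s$ rounds.

- The first $2^s$ customers of the batch are scouts. Each tries every server $2^s$ times and takes its stage means as its guess.
- Every other customer uses one server that is best for its previous guess at the previous prices (server 1 when $s=1$). It then adopts the guess of the scout whose stage mean on that server is closest to its own.
- Prices are recomputed from the new guesses.

The last guesses and prices define $\hat r$, $\hat p$ and $F_m$.

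**Theorem 5.** *Fix $Q$ as in Corollary 1, with no two types having the same mean on any server, and let $M\ge\log^2N$. CTC with scouting is uniformly good, and $\mathrm{Regret}(Q)=O(1)$ if $K\ge N\log^5N$. With the rule of Theorem 4 and the exact number of types, $K\ge\log^4N$ suffices for $O(1)$ regret.*

## 5 Conclusion

To first order, the effect of an unknown population is a floor of $1/K$ on the probability of every reward vector. This yields matching multi-batch bounds and shows how much history is needed to reach the known-population optimum.

The sharp results are asymptotic, and their error terms vanish slowly. They rely on exactly repeated types and on Assumption 1. We have not studied how to solve Step 3 efficiently for large $J$. Sharp constants for balanced markets and for continuous populations remain open.

## References

M. G. Azar, A. Lazaric and E. Brunskill. Sequential transfer in multi-armed bandit with finite set of models. *NeurIPS*, 2013.

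D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

R. Degenne, H. Shao and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

W.-K. Hsu, J. Xu, X. Lin and M. R. Bell. Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research*, 70(2), 2022.

R. Johari, V. Kamble and Y. Kanoria. Matching while learning. *Operations Research*, 69(2), 2021.

B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

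J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

O.-A. Maillard and S. Mannor. Latent bandits. *ICML*, 2014.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. *AISTATS*, 2023.

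Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Preprint.

# Appendix

In Appendices C–E, $N$ is sufficiently large. The letter $c$ denotes a positive constant that may change from line to line.

## A Facts about the LP

### A.1 Prices

Since $\sum_j\mu_j>1$, some server has spare capacity and hence price zero. A server priced above one would be free for nobody and therefore unused, which contradicts complementary slackness. So optimal prices lie in $[0,1]^J$, and $\Delta_j\le2$.

The function $D$ is linear on each face of the arrangement of hyperplanes $p_j=0$ and $p_j-p_k=w_j-w_k$, for $w\in\mathcal T$. The batch price is a vertex of this arrangement, so it lies in a finite set $\mathcal P$ determined by $\mathcal T$. In particular, nonzero prices and nonzero values of $\Delta_j$ are at least a constant.

By Pinsker's inequality,
$$\sum_{j\notin F}\mathrm{kl}(r_j,v_j)\ge c\qquad\text{for }r\in\mathcal T,\ p\in\mathcal P,\ v\in\mathrm{Alt}(r,p).\tag{8}$$
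Raising all right-hand sides of (3) by $t$ therefore raises its value by $O(t)$. It follows that $G_\kappa$ and its minimizers are $O(L)$.

**Lemma 1.** *Consider an $\eta$-imbalanced batch with price $p$, and put $F_m^*=F(r(m),p)$.*

*(a) For nonempty $S$, the fraction of customers with $F_m^*\subseteq S$ is at most $\mu(S)-\eta$. If $p>0$ on $S$, the fraction with $F_m^*\cap S\ne\emptyset$ is at least $\mu(S)+\eta$.*

*(b) Define $D^\circ$ like $D$, with the maximum for customer $m$ restricted to $F_m^*$. For all $p'\ge0$,*
$$D(p')\ge D^\circ(p')\ge D(p)+\eta\|p'-p\|.$$
*Hence $p$ remains the unique minimizer after adding to $D$ a function with Lipschitz constant below $\eta$.*

*(c) If the guesses of all but $\eta M/4$ customers are within $\delta$ of the truth, every minimizer $\hat p$ for the guesses satisfies $\|\hat p-p\|\le4\delta/\eta$.*

*Proof.* Denote the two fractions in (a) by $f^+(S)$ and $f^-(S)$. Raising the prices on $S$ changes $D$ at rate $\mu(S)-f^+(S)$. Lowering them, when they are positive, changes it at rate $f^-(S)-\mu(S)$. Both rates are nonnegative by optimality. Each fraction is the mass of a set of types, so both rates are at least $\eta$.

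For (b), put $d=p'-p$, $S_t^+=\{j:d_j>t\}$ and $S_t^-=\{j:d_j<-t\}$. Then
$$\begin{aligned}D^\circ(p')-D(p)&=\sum_j\mu_jd_j-\frac1M\sum_m\min_{j\in F_m^*}d_j\\&=\int_0^\infty\big[\mu(S_t^+)-f^+(S_t^+)\big]+\big[f^-(S_t^-)-\mu(S_t^-)\big]\,dt.\end{aligned}$$
Prices are positive on $S_t^-$, and one of the two sets is nonempty for $t<\|d\|$. Part (a) gives the bound.

For (c), note that $u$ is 1-Lipschitz in each argument. With $d=\hat p-p$, the dual function $\widehat D$ of the guesses satisfies
$$0\ge\widehat D(\hat p)-\widehat D(p)\ge\eta\|d\|-2\delta-\tfrac\eta4\cdot2\|d\|.\qquad\square$$

### A.2 Cycles

Add a dummy customer with zero rewards who takes all unused capacity. The difference of two feasible allocations is then a circulation. It is therefore a nonnegative combination of simple cycles that agree with it in sign.

Such a cycle moves distinct customers $m_l$ from server $j_l$ to server $j_{l+1}$, for $l=1,\dots,k$, with $k\le J$ and $j_{k+1}=j_1$. For any prices $p'$, its gain is
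$$\sum_l\big[r_{j_{l+1}}(m_l)-r_{j_l}(m_l)\big]=\sum_l\big[\Delta_{j_l}(r(m_l),p')-\Delta_{j_{l+1}}(r(m_l),p')\big].\tag{9}$$
A nonzero gain has absolute value in $[g,J]$, whatever $M$ is.

The next lemma is a form of $\varepsilon$-complementary slackness (Bertsekas, 1988).

**Lemma 2.** *Consider a feasible assignment of at most $N$ tasks per customer. Let $p'\ge0$ satisfy $p'_j\le\xi$ on every server that is not exhausted, where $J\xi<g$. Call customer $m$ misplaced if it uses a server with $\Delta_j(r(m),p')>\xi$. Then the assignment falls short of the optimum by at most $JN$ per misplaced customer.*

*Proof.* The dummy customer is not misplaced. Decompose an optimal allocation minus the given one into cycles. By (9), a cycle with no misplaced customer gains at most $J\xi<g$, so its gain is not positive. The cycles through a given customer have total weight at most $N$, and each gains at most $J$. $\square$

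## B Proof of Theorem 1

**Feasibility.** We use the tracking argument of Degenne et al. (2020). For each customer, the quantities being maximized sum to one, so the selected one is positive. Hence no count exceeds its cumulative target by more than one. Counts and targets have equal sums, so no count lags by more than $J-1$. Server $j$ thus receives at most $NM(\mu_j-1/N)+M=c_j$ tasks.

Tracking loses at most $J$ per customer relative to the targets. Reducing the shares loses at most another $J$, since prices are at most one.

**Loss of the targets.** Call a customer *typical* if all its empirical means stay within $\beta$ of the truth throughout the batch. By Hoeffding's inequality, this fails with probability at most $2JN^{-3}$.

Let $y^*$ be optimal for the true rewards and the reduced shares, and decompose $y^n-y^*$ into cycles. The cycles through an atypical customer lose at most $J$ per round. They contribute at most $2J^2/N^2$ to the regret.

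We charge the other cycles to pairs $(m,j)$, in the manner of Kveton et al. (2015). Every cycle has nonnegative gain for the indices, because $y^n$ is optimal for them. Its true loss is therefore at most $2J\beta$, where $\beta$ is the largest bonus among the pairs it increases. Charge the loss to that pair. A positive loss lies in $[g,J]$, so it is at most
$$\varphi(s)=\min\{J,2J\beta(s)\}\,\mathbb 1(2J\beta(s)\ge g),$$
where $s$ is the pair's current count.

The weight charged to $(m,j)$ in round $n$ is at most $y^n_{mj}$. Its count before that round is at least $\sum_{t\le n}y^t_{mj}-J$. Since $\varphi$ is nonincreasing, the total charge to the pair is at most
$$\int_0^\infty\varphi((t-J)^+)\,dt\le J^2+\int_0^{8J^2L/g^2}2J\sqrt{2L/s}\,ds=J^2+\frac{16J^2L}g.$$
Summing over $j$ and using $2J+2J^2/N^2\le J^3$ proves the theorem. $\square$

## C Proof of Theorem 2

Take $\kappa=1/K$ for (i) and $\kappa=0$ for (ii). Choose $C_1$ such that $G_\kappa\le C_1L$ on $\mathcal T\times\mathcal P$, and fix a small $\delta>0$.

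Let $V(r,p)$ be the finite subset of $\mathrm{Alt}(r,p)$ consisting of

- the types in $\mathrm{Alt}(r,p)$, and
- the vectors $r+(\Delta_j+\delta)e_j$ with $0<\Delta_j<1-r_j$.

Constants in Steps 1–3 may depend on $\delta$.

**Step 1: attributing regret to customers.** In any batch, with its own price $p$, define
$$\ell_m=\begin{cases}\sum_j\Delta_j(r(m),p)N_j(m),&M\ge4/\eta,\\ \mathcal R/M,&M<4/\eta.\end{cases}$$
By (2), $\ell_m\ge0$ and $\sum_m\ell_m\le\mathcal R$.

Take an $\eta$-imbalanced batch with price $p$ and $r(m)=r$. Replace $r(m)$ by $v\in V(r,p)$. Let $E$ be the event that at most $\sqrt N$ tasks of $m$ go outside $F(r,p)$. We claim that
$$\ell_m\ge cN\quad\text{on }E\text{, in the modified batch.}\tag{10}$$
Put $h=u(v,p)-u(r,p)>0$, and let $D'$ be the dual function of the modified batch.

Suppose $M\ge4/\eta$. Then $D'-D$ has Lipschitz constant at most $2/M<\eta$, so the price is unchanged by Lemma 1(b). Each task of $m$ in $F(r,p)$ now costs $h$, which gives (10).

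Suppose $M<4/\eta$. If $\|p'-p\|\le h/4$, then $D'(p')\ge D(p')+h/(2M)$. Otherwise $D'(p')\ge D^\circ(p')\ge D(p)+\eta h/4$, because $v$ agrees with $r$ on $F(r,p)$. So $M\psi$ rises by at least $N\eta h/4$. On $E$, the value of the realized allocation rises by at most $\sqrt N$. Thus $\mathcal R\ge N\eta h/4-\sqrt N$, and (10) follows because $M$ is bounded.

**Step 2: change of measure.** Let $\omega$ list the vectors of all $K$ customers. For a customer $m$ with vector $r$ and batch price $p$, put $x_j=\mathbb E_\omega N_j(m)$. Call $(m,\omega)$ *deficient for $v$* if the batch is $\eta$-imbalanced, $v\in V(r,p)$, and
$$\sum_j\Delta_jx_j\le C_1L,\qquad \mathcal K:=\sum_jx_j\,\mathrm{kl}(r_j,v_j)\le\lambda_\kappa(v)-\delta L.$$
In that case $\lambda_\kappa(v)>0$, so $\lambda_\kappa(v)=\log(Nq)$ with $q=\max\{Q(v),\kappa\}$.

Let $\omega'$ be $\omega$ with $r(m)$ replaced by $v$. By the chain rule, $\mathcal K$ is the divergence between the laws of the whole history under $\omega$ and $\omega'$. Markov's inequality gives $\mathbb P_\omega(E)\ge1-O(L/\sqrt N)$. Data processing gives
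$$\mathcal K\ge\mathbb P_\omega(E)\log\frac1{\mathbb P_{\omega'}(E)}-\log2.$$
Since $\mathcal K\le L$, it follows that $\mathbb P_{\omega'}(E)\ge e^{-\mathcal K}/3$. With (10),
$$\mathbb E_{\omega'}\ell_m\ge cN^\delta/q.\tag{11}$$

**Step 3: deficiency is rare.** Fix $r$ and $v$. Let $W_m$ be the set of configurations of the other $K-1$ customers for which setting $r(m)=r$ makes $(m,\omega)$ deficient for $v$.

If $q=Q(v)$, put $Q'=Q$. Otherwise $q=1/K$, and we let $Q'$ be $(1-1/K)Q$ plus an atom of mass $1/K$ at $v$. Under $Q'$, customer $m$ has vector $v$ with probability at least $q$. Each configuration of the others has at least $(1-1/K)^{K-1}\ge1/e$ times its probability under $Q$. Averaging (11) gives
$$\mathrm{Regret}(Q')\ge\frac1K\sum_m\mathbb E_{Q'}\ell_m\ge cN^\delta\,\frac1K\sum_m\mathbb P_Q(W_m).$$

In (i), the left side is $o(N^\delta)$, because $Q'$ is supported on the fixed set $\mathcal T\cup\{v\}$. In (ii), $Q'=Q$, and we may restrict attention to those $N$ with $\mathrm{Regret}(Q)\le C_1L$, since the claim is immediate for the others.

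There are finitely many pairs $(r,v)$. So a uniformly chosen customer is deficient for some $v$ with probability $o(1)$.

**Step 4: conclusion.** Take a customer in an imbalanced batch who is not deficient for any $v$. If $\sum_j\Delta_jx_j>C_1L$, this sum already exceeds $G_\kappa(r,p)$.

Otherwise $x_j=O(L)$ for $j\notin F$, and $x$ satisfies (4) and (5) up to $O(\delta)L$, with a constant independent of $\delta$. Adding $O(\delta)L$ to each coordinate makes it feasible. In both cases,
$$\sum_j\Delta_jx_j\ge G_\kappa(r,p)-O(\delta)L.$$
By (2), Step 3 and Assumption 1,
$$\mathrm{Regret}(Q)\ge\Gamma(Q,\kappa)-O(\delta)L-o(L).$$
Letting $\delta\downarrow0$ completes the proof. $\square$

## D Proof of Theorem 3

Call an estimate *accurate* if it is within $\varepsilon^2$ of the truth. By Hoeffding's inequality, an audit is inaccurate with probability at most $2JN^{-4}$. A guess is inaccurate with probability at most $2Je^{-2\sqrt L}=O(L^{-2})$. The latter bound also holds for the test means on the servers with $x_j>0$.

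### D.1 The census

Let $Q[v]$ be the mass of the types within $2\varepsilon^2$ of $v$. Apart from $\hat q\le1$, the proof uses only two properties of the census.

- **(V)** With probability $1-O(1/N)$, $\hat q(w)\ge Q(w)$ for all $w\in\mathcal T$.
- **(T$_\kappa$)** With probability $1-O(L^{-2})$, every plausible $v$ satisfies $\hat q(v)\le L^4\max\{Q[v],\kappa\}$.

The choice $\hat q=Q$ clearly satisfies (V) and (T$_0$).

**Lemma 3.** *In batch $b$, the census of CTC satisfies (V) and (T$_\kappa$) with $\kappa=1/(bM)$.*

*Proof.* If $H=0$, then $bM<\lceil L^2\rceil$ and both claims are immediate. Otherwise $H\ge bM/(4L^2)$.

The inequality in (V) is immediate when $HQ(w)\le40L$. In the other case, the number of accurately audited pilots of type $w$ is binomial with mean at least $HQ(w)/2>20L$. By Chernoff's bound, it is at least $HQ(w)/4$ except with probability $N^{-2}$.

For (T$_\kappa$), apply Markov's inequality. With probability $1-O(L^{-2})$, each type $w$ has at most $L^2HQ(w)$ pilots, and at most $HN^{-2}$ pilot audits are inaccurate. Then, for all $v$,
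$$\hat q(v)\le4L^2Q[v]+4N^{-2}+\frac{160L^3}{bM}.$$
For plausible $v$, the middle term is at most $\hat q(v)/2$, and the claim follows. $\square$

### D.2 A bound for every batch

Call a task *early* if it precedes the final assignment. Let $\bar p\in[0,1]^J$ be an optimal price, under the true rewards, for the remaining tasks and capacities. Using $\bar p$ in the dual of (1) gives
$$\mathcal R\le\sum_{\text{early tasks }(m,j)}\Delta_j(r(m),\bar p)+\text{(shortfall of the final assignment)}.\tag{12}$$

**Lemma 4.** *Under (V), the expected shortfall is $O(M)$.*

*Proof.* Apply Lemma 2 with $\xi=3\varepsilon$. In the fallback branch of Step 5, take for $p'$ an optimal price of the audited LP. Only inaccurately audited customers can then be misplaced.

In the other branch, take $p'=\hat p$. A customer who was accurately audited in Step 4 is not misplaced. A customer of type $w$ who passed is misplaced only if $w$ is implausible or (7) holds at $v=w$.

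Condition on all types and on everything before the test samples. Each possible vector of test means has probability at most $\exp(-\sum_jx_j\,\mathrm{kl}(a_j,w_j))$, and there are at most $(n_1+1)^J$ such vectors. So for plausible $w$, (7) holds at $w$ with probability at most $1/(N\hat q(w))$. For implausible $w$, this bound is at least one.

The probability that a given customer is misplaced is therefore at most
$$\sum_{w:Q(w)>0}Q(w)\frac1{NQ(w)}+O(1/N)=O(1/N).$$
Lemma 2 completes the proof. $\square$

There are $O(Mn_1)$ early tasks, and each costs at most 2. This proves part (i). The argument did not use the accuracy of the guesses.

### D.3 The sharp bound

Assume (V) and (T$_\kappa$). Call a batch *good* if it is $\eta$-imbalanced, the inequality in (T$_\kappa$) holds, and at most $\eta M/4$ guesses are inaccurate. By Markov's inequality, a batch is imbalanced but not good with probability $O(L^{-2})$.

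The remaining capacity shares are $\mu_j+O(n_1/N)$, so Lemma 1(b) gives $\bar p=p$ in an imbalanced batch. In a good batch, Lemma 1(c) gives $\|\hat p-p\|=O(\varepsilon^2)$. Nonzero prices and nonzero $\Delta_j$ are bounded below, so two facts follow:

- $\hat p_j>\varepsilon$ exactly when $p_j>0$;
- an accurate guess or audit yields $F_m=F_m^*$, and tasks sent to this set cost nothing in (12).

Fix a customer with vector $r$ and an accurate guess $\hat r$ in a good batch, and write $F=F(r,p)$.

**The test is nearly optimal.** Let $x^*$ solve (3), and put $x'_j=\lceil x_j^*+\sqrt\varepsilon L\rceil$ for $j\notin F$. These values are $O(L)$ and lie in $[n_0,n_1]$. We show that $x'$ satisfies (6).

Let $v\in Z_m$. On $F$ we have $|v_j-r_j|\le4\varepsilon^2$, and hence $v_j-\hat p_j=u(r,p)+O(\varepsilon^2)$. Since $v$ is a threat,
$$v_k>r_k+\Delta_k+2\varepsilon\qquad\text{for some }k\notin F.\tag{13}$$
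We associate with $v$ a vector $v'\in\mathrm{Alt}(r,p)$.

- If $v$ is within $2\varepsilon^2$ of a type $w$, take $v'=w$. Since $\mathcal T$ is finite and $\varepsilon\to0$, this type is unique and agrees with $r$ on $F$. By (13), $u(w,p)>u(r,p)$.
- Otherwise $Q[v]=0$, and we take $v'=r+(\Delta_k+\varepsilon)e_k$. The number $r_k+\Delta_k$ is below one and belongs to a finite set, so $v'_k$ is bounded away from one.

In both cases, (T$_\kappa$) gives
$$\log(N\hat q(v))\le\lambda_\kappa(v')+4\log L.$$
Also $\mathrm{kl}(\hat r_j,v_j)\ge\mathrm{kl}(r_j,v'_j)-O(\varepsilon^2)$ for $j\notin F$. This uses the smoothness of $\mathrm{kl}$ and, in the second case, $v_k\ge v_k'\ge\hat r_k$. By (3) and (8),
$$\sum_{j\notin F}x'_j\,\mathrm{kl}(\hat r_j,v_j)\ge\lambda_\kappa(v')+c\sqrt\varepsilon L-O(\varepsilon^2L)\ge\log(N\hat q(v))+\varepsilon L.$$

So $x'$ is feasible. The estimated costs differ from $\Delta_j\ge c$ by $O(\varepsilon^2)$. Hence the chosen $x$ satisfies $x_j=O(L)$ for $j\notin F$, and
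$$\sum_j\Delta_jx_j\le G_\kappa(r,p)+O(\sqrt\varepsilon L).\tag{14}$$
If $Z_m$ is empty, the left side is zero.

**The customer passes if its test means are accurate.** A threat $v\notin Z_m$ has $|v_j-a_j|>\varepsilon^2$ for some $j\in F$. By Pinsker's inequality, that server contributes at least $2\varepsilon^4n_1\ge4L$ to (7), which is enough.

For $v\in Z_m$, we use the bound
$$\mathrm{kl}(a_j,t)\ge(1-O(\varepsilon^2))\,\mathrm{kl}(\hat r_j,t)-O(\varepsilon^2),$$
which holds uniformly in $t\in[0,1]$. To verify it, write $\mathrm{kl}$ as cross-entropy minus entropy. Replacing $\hat r_j$ by $a_j$ multiplies each of the two nonnegative cross-entropy terms by $1+O(\varepsilon^2)$ and changes the entropy by $O(\varepsilon^2)$.

By (6) and $x_j=O(L)$ for $j\notin F$, the left side of (7) is at least
$$\log(N\hat q(v))+\varepsilon L-O(\varepsilon^2L).$$
This exceeds the right side of (7).

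**The fallback is not used.** In a good batch, except on an event of probability $O(N^{-4})$, at most $\eta M/4$ audits in Step 4 are inaccurate. Then $F_m=F_m^*$ for all but $\eta M/2$ customers.

Let $T$ be the number of remaining rounds and $\bar c$ the remaining capacities. Lemma 1(a) gives
$$T\,|\{m:F_m\subseteq S\}|\le\sum_{j\in S}\bar c_j\qquad\text{for all }S,$$
$$\sum_{j\in S}\bar c_j\le T\,|\{m:F_m\cap S\ne\emptyset\}|\qquad\text{for all }S\subseteq\{j:p_j>0\}.$$

Form the bipartite graph that joins each remaining task of $m$ to each remaining unit of capacity in $F_m$. By Hall's theorem, one matching covers all tasks, and another covers all units of the servers with positive price. If a subset of each side of a bipartite graph can be covered by a matching, then a single matching covers both subsets (Mendelsohn and Dulmage, 1958). That matching is the assignment sought in Step 5.

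**Summing the costs.** The early tasks of a customer cost at most $O(n_1)$. Each exceptional event above has probability $O(L^{-2})$ and so contributes $o(1)$. By (12) and Lemma 4,
$$\begin{aligned}\frac{\mathbb E\mathcal R}M\le{}&(\text{cost of Step 1})+2Jn_1\cdot(\text{fraction of pilots})+(\text{test cost})\\&+O(n_1)\,\mathbb P(\text{batch not imbalanced})+O(1).\end{aligned}\tag{15}$$
The costs here are expectations per customer, and the test cost counts only accurate guesses in good batches.

Step 1 costs at most $2Jn_0=o(L)$. The fraction of pilots averages at most $L^{-2}$ over the batches. By (14), the test cost is at most $\Gamma(Q,\kappa)+o(L)$. Assumption 1 bounds the fourth term by $O(L^{2/5})$.

Taking $\kappa=0$ proves (iii). For (ii), batch $b$ has $\kappa=1/(bM)$, and (8) gives
$$\Gamma(Q,1/(bM))\le\Gamma(Q,1/K)+O(\log(B/b)).$$
Since $B^{-1}\sum_{b\le B}\log(B/b)\le1$, averaging over the batches proves (ii). $\square$

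## E Proofs for Sections 4.3 and 4.4

**Proof of Corollary 1.** The proof of Lemma 1(b) applies equally to the population dual function. The batch dual function differs from it by a function with Lipschitz constant at most $\sum_r|\widehat Q(r)-Q(r)|$. Hence the batch price equals $p^*$ with probability tending to one.

After division by $L$, the right-hand sides of (4) and (5) converge to the stated limits, and the LP value is continuous in them. Theorems 2 and 3 give the first claim. If the types differ on every server, no type is misleading for another. Then (5) is empty, and (4) gives the formula. $\square$

**Proof of Theorem 4.** The first $\min\{H,N\}$ pilot audits are all accurate except with probability $2JN^{-3}$. On that event, $I$ separated audits come from $I$ different types. If there are at most $I$ types, each is within $\varepsilon^2$ of one of these audits, so the new rule leaves $\hat q$ unchanged on the types. Thus (V) holds, and Appendix D.2 gives the first claim.

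Now let $Q$ be fixed with exactly $I$ atoms. If $bM\ge L^3$, then $H\ge L/4$. Every type then appears among the first $\min\{H,N\}$ pilots except with probability $Ie^{-cL}$. On that event, with accurate audits, the rule applies and every plausible $v$ has $Q[v]\ge c$. So (T$_0$) holds.

The batches with $bM<L^3$ form a fraction at most $1/L$. They satisfy (T$_1$) trivially, so their test cost is $O(L)$. Averaging (15) proves the second claim. $\square$

**Proof of Theorem 5.** Scouting lasts $O(n_0)$ rounds, so Appendix D.2 still applies and the policy is uniformly good.

Let $\zeta>0$ be a lower bound on the difference between any two types on any server, and let $\delta<\zeta/4$. Consider stage $s$. Suppose that every type of positive mass appears among the scouts, and that all the scouts' stage means are within $\delta$ of the truth. Suppose the same accuracy holds for a given customer's own stage mean.

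On the server that this customer used, a scout of its own type is then within $2\delta$ of its mean. Every scout of another type is farther away. So its guess is within $\delta$ of the truth, except with probability
$$\pi_s(\delta)=Ie^{-c2^s}+2(J2^s+1)e^{-2\delta^22^s}.$$
In the last stage, $\pi_s(\varepsilon^2)=O(L^{-2})$. This is all that Appendix D.3 requires of the guesses, so (15) holds.

Next take $\delta$ to be a sufficiently small constant. By Markov's inequality and Lemma 1(c), a non-scout in an imbalanced batch uses a free server in stage $s+1$, except on an event of probability $O(\pi_s(\delta))$. Its expected cost over all stages is
$$O\Big(1+\sum_s2^s\pi_s(\delta)\Big)=O(1).$$
The scouts together cost $O(n_0^2)=O(M)$. Hence Step 1 costs $O(1)$ per customer. The average pilot term and the imbalance term in (15) are $o(1)$, the latter because $M\ge L^2$.

It remains to bound the test cost. Suppose the inequality in (T$_\kappa$) holds with $L^4N\kappa\le1$. Every plausible vector is then within $2\varepsilon^2$ of a type. For $v\in Z_m$, that type agrees with $r$ on $F$ and therefore equals $r$, which contradicts (13). So $Z_m$ is empty and the test cost is zero.

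This applies when $bM\ge NL^4$ and, with the rule of Theorem 4, when $bM\ge L^3$. In either case the other batches form a fraction at most $1/L$ and have test cost $O(L)$. The average regret is therefore $O(1)$. $\square$
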